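\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Int}{\operatorname{Int}}

\title{\LARGE \bf Safe Sets That Force Chaos Under Continuous Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what dynamics a conflict between safety and stability can impose on all controllers at once. We consider smooth control-affine systems with $n$ states, $m$ independent unconstrained inputs, an involutive input distribution, and a controllable linearization. If $n-m\ge 2$, we construct safe sets on which \textit{every} continuous safe feedback with unique solutions has infinitely many periodic orbits and topological entropy above a prescribed bound. The entropy bound also holds for time-varying and dynamic controllers whose trajectories depend continuously on the initial state. Yet the safe set is diffeomorphic to a ball, it has a strict polynomial barrier function, each of its states can be steered safely to the origin, and some safe feedback has no undesired equilibrium. The result applies to the triple integrator. The threshold is sharp: if $n-m\le 1$, every sufficiently small safe set around the origin with a strict smooth barrier function admits a smooth, safe, locally stabilizing feedback with no periodic orbit and zero entropy.
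\end{abstract}

\section{Introduction}

Many control tasks require a system to reach an operating point without ever leaving a prescribed set of states. Each half of this requirement has its own certificate. A control Lyapunov function (CLF) yields a stabilizing feedback \cite{artstein,sontag}, and a control barrier function (CBF) yields a feedback that keeps the set invariant \cite{ames}. The two certificates may, however, ask for different inputs at the same state.

Control Lyapunov-barrier functions (CLBFs) were proposed in \cite{romdlony} to encode both goals in one inequality, and their existence was studied in \cite{braun,meng2022,mestres-converse}. Quartz, Fitzsimmons, and Liu \cite{quartz} showed, under a local condition at the origin, that a compact safe set is exactly a sublevel set of a CLF if and only if it admits a CLF--CBF pair that is strictly compatible on the boundary. Further constructions appear in \cite{liu-computing,meng-zubov,wang-krstic}. As observed in \cite{quartz}, when no CLBF exists, every pair is in conflict. The conflict is then a property of the system and the safe set, and no choice of certificates removes it. This raises the question studied here: \emph{what closed-loop behavior can a safe set force on every controller that respects it?}

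Existing answers are of two kinds. The first concerns all controllers. Obstacles force undesired equilibria \cite{koditschek}, the Euler characteristic restricts which sets can be made safe \cite{kvalheim,desa}, and a half-space constraint can force unbounded solutions \cite[Proposition 4.3]{mestres-filters}. The second concerns a particular design. CBF-based quadratic programs can create undesired equilibria \cite{reis} and limit cycles \cite{mestres-filters}, and Kiss et al.\ \cite[Section V]{kiss} recently exhibited a three-state linear plant whose safety filter is chaotic. Results of the second kind leave open whether a better controller would remove the oscillations.

In this paper, we show that chaos can be unavoidable, and we determine when. We work with smooth systems that have $n$ states, $m$ independent unconstrained inputs, an involutive input distribution, and a controllable linearization. If $n-m\ge2$, there are safe sets on which every controller with continuous dependence on the initial state realizes all sequences of $N$ symbols, where $N$ is prescribed (Theorem~\ref{thm:chaos}). None of the familiar obstructions is present: the set is a smooth ball, a CLF and a strict CBF exist, each state can be steered safely to the origin, and undesired equilibria can be avoided. If $n-m\le1$, neither chaos nor a periodic orbit can be forced by a safe set with a strict CBF, provided the set is small or the input matrix is constant (Theorem~\ref{thm:tame}). We are not aware of an earlier result in which a safe set forces positive entropy on all such controllers.

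The proofs use several ideas from elsewhere. Our reference feedback folds trajectories by a kick followed by shear, as in \cite{zaslavsky,lin-young}. Symbolic dynamics is extracted by a covering argument \cite{mischaikow,zgliczynski}, and extra states are added by safe backstepping \cite{taylor}. The new step is to shape a ball around the fold so that no input, however large, can undo it.

\section{Preliminaries}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\Real^n,\quad u\in\Real^m,
\end{equation}
where $f$ and $g$ are smooth (i.e., $C^\infty$) and $f(0)=0$. A \emph{trajectory} is a solution of \eqref{eq:sys} for some locally integrable input. Periodic orbits are understood to be nonconstant.

\begin{assumption}\label{as:main}
The matrix $g(0)$ has rank $m$, the columns of $g$ span an involutive distribution near the origin, and the pair $(\frac{\partial f}{\partial x}(0),g(0))$ is controllable.
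\end{assumption}

Involutivity is automatic if $m=1$ or $g$ is constant. By the Frobenius theorem, a local change of coordinates and an invertible state-dependent linear change of input bring \eqref{eq:sys} to the form
\begin{equation}\label{eq:normal}
\dot x=f(x)+Bu,\qquad B=\begin{bmatrix}0\\ I_m\end{bmatrix},\qquad f(0)=0,
\end{equation}
still with a controllable linearization. Thus $n-m$ counts the states on which the input does not act directly.

A \emph{safe set} is a compact set $\C=\set{h\ge0}$, where $h:\Real^n\to\Real$ is smooth, $\partial\C=\set{h=0}$, and $h(0)>0$. We write $\dot h=L_fh+L_gh\,u$, and likewise for other functions.

\begin{defn}[Certificates, cf.\ \cite{quartz}]
The function $h$ is a \emph{strict CBF} if at each point of $\partial\C$ some $u$ gives $\dot h>0$. A positive definite $C^1$ function $V$ is a \emph{CLF} on an open set containing the origin if at each nonzero point of that set some $u$ gives $\dot V<0$. A CLF $V$ on a neighborhood of $\C$ is \emph{strictly compatible} with $h$ if at each point of $\partial\C$ a single $u$ gives both inequalities. It is a \emph{CLBF} if $\C=\set{V\le1}$ and $\partial\C=\set{V=1}$.
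\end{defn}

\begin{defn}[Safe closed loop]\label{def:loop}
A \emph{safe closed loop} is a continuous map $\phi:[0,\infty)\times\Int(\C)\to\C$ such that each $\phi(\cdot,x)$ is a trajectory starting at $x$. A \emph{safe feedback} is a continuous map $u:\C\to\Real^m$ such that, from each point of $\C$, the equation $\dot x=f(x)+g(x)u(x)$ has exactly one solution $[0,\infty)\to\C$.
\end{defn}

\begin{rem}
By uniqueness and the Arzel\`a--Ascoli theorem, a safe feedback defines a continuous semiflow on $\C$, and hence a safe closed loop. Definition~\ref{def:loop} also covers safe time-varying, dynamic, and sampled controllers, as long as the trajectory depends continuously on the initial state. No barrier inequality, input bound, or stability property is required.
\end{rem}

\begin{defn}[Entropy]
Let $\operatorname{sep}(T,\rho)$ be the largest number of initial states such that any two of the corresponding trajectories of $\phi$ are more than $\rho$ apart at some time in $[0,T]$. The \emph{entropy} of $\phi$ is
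$$
\operatorname{ent}(\phi)=\lim_{\rho\to0}\limsup_{T\to\infty}\frac1T\log\operatorname{sep}(T,\rho).
$$
\end{defn}

\begin{rem}
For a safe feedback, this is the topological entropy of the time-one map on $\C$ \cite[Chapter 7]{walters}. It differs from the invariance entropy of \cite{colonius}, which counts the open-loop inputs needed for invariance and, for linear systems, is governed by the unstable eigenvalues. Our lower bound holds even when all eigenvalues are zero.
\end{rem}

\section{Main results}

Proposition~\ref{prop:model} constructs a safe ball for the triple integrator, and Proposition~\ref{prop:general} transfers it to general systems. Lemma~\ref{lem:turn} shows that the input has almost no influence on one turn through a certain part of this ball, which leads to Theorem~\ref{thm:chaos}. Theorem~\ref{thm:tame} treats the remaining case $n-m\le1$.

\subsection{A safe ball for the triple integrator}

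Fix an integer $N\ge2$, and set $\sigma=20N$ and $\delta=1/(20\sigma)$. Choose a smooth function $\tau:\Real\to\Real$ such that:
\begin{itemize}
\item $\psi(a):=\tau(a)-a+2\pi$ is supported in $[0.1,0.9]$;
\item $-7\le\tau\le4$ on $[0,1]$;
\item $[0,1]\cap\tau^{-1}([-2,3])$ consists of $2N$ disjoint intervals, each mapped affinely onto $[-2,3]$, with slopes alternating between $\sigma$ and $-\sigma$.
\end{itemize}
This is possible because the intervals have total length $1/2$. Note that $\abs\psi\le11$. Let $J_1,\dots,J_N$ be the intervals of slope $\sigma$, and let $I_j=J_j\cap\tau^{-1}([-1,2])$. Then $I_j$ has distance $1/\sigma$ from the endpoints of $J_j$.

We use three parameters, always chosen in this order: $\lambda\ge1$ sufficiently large, $\eta>0$ sufficiently small, and $\eps>0$ sufficiently small. The symbol $o(1)$ denotes a quantity that is made arbitrarily small by the choice of $\eta$ and then $\eps$, uniformly over the trajectories considered.

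For $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, introduce the linear coordinates $y=(p,z)\in\Real^2\times\Real$ given by
\begin{equation}\label{eq:coords}
p=(x_2+\eps x_1,\;x_1),\quad z=x_3+2\eps x_2+(1+\eps^2)x_1.
\end{equation}
With a new input $v$, the system becomes
\begin{equation}\label{eq:model}
\dot p=Sp+(z,0),\quad \dot z=v,\quad S=\begin{bmatrix}-\eps&-1\\1&-\eps\end{bmatrix}.
\end{equation}
Define $r$, $\theta$, $a$, and $b$ by
$$
p=r(\cos\theta,\sin\theta),\qquad r=1+\eps a,\qquad z=\eps\lambda b.
$$
Fix a smooth $\kappa\ge0$ with support in $(0,1)$ and integral one. Let $\kappa_\eta$ be the $2\pi$-periodic function equal to $\kappa(\theta/\eta)/\eta$ on $[0,2\pi]$. Our reference feedback is the smooth function
$$
k_0(y)=-\lambda z+\eps\lambda\kappa_\eta(\theta)\psi(a).
$$
We call its second term the \emph{kick}. Let $F_0$ be the vector field \eqref{eq:model} with $v=k_0(y)$, and let $\phi_0$ be its flow. For $r>0$ it reads
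\begin{equation}\label{eq:polar}
\begin{aligned}
\dot a&=-1-\eps a+\lambda b\cos\theta,\\
\dot\theta&=1-\eps\lambda b\sin\theta/r,\\
\dot b&=-\lambda b+\kappa_\eta(\theta)\psi(a).
\end{aligned}
\end{equation}

The field $F_0$ is a Hurwitz linear field plus a bounded term. Hence a quadratic Lyapunov function of the linear part strictly decreases on the boundary and the exterior of one of its sublevel sets $E$. The compact set $\A=\bigcap_{t\ge0}\phi_0(t,E)$ is the union of the bounded complete orbits, and it attracts compact sets uniformly. Define
\begin{align*}
Q&=\set{-2\eta\le\theta\le0,\ \abs a\le4,\ \abs b\le\delta},\\
K&=\A\cup\textstyle\bigcup_{t\ge0}\phi_0(t,Q).
\end{align*}
The set $K$ is compact and forward invariant.

To describe its shape, put, for $0\le\theta\le2\pi$,
\begin{gather*}
c(\theta)=\lambda\int_0^\theta e^{-\lambda t}\cos t\,dt,\\
\beta=e^{\lambda\theta}b,\qquad s=a+\theta-c(\theta)\beta.
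\end{gather*}
Integration gives $c(\theta)=\frac{\lambda}{1+\lambda^2}[\lambda+e^{-\lambda\theta}(\sin\theta-\lambda\cos\theta)]$. This is positive for $\theta\ge\pi/2$, since $\sqrt2e^{-\pi/2}<1$, and the integrand is nonnegative before $\pi/2$. Therefore
\begin{equation}\label{eq:c}
0\le c\le1,\quad \int_0^{2\pi}\abs{c'}\,d\theta\le1,\quad \lim_{\lambda\to\infty}c(2\pi)=1.
\end{equation}
We say that $y$ \emph{lies in the corridor} if either $\abs a>20$, or
\begin{equation}\label{eq:corridor}
\begin{gathered}
\abs b<12,\quad\text{and}\\
\abs{\beta-\psi(s)}<2\delta\ \text{ in case }\ \eta\le\theta\le2\pi-3\eta.
\end{gathered}
\end{equation}
The corridor is an open set. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:flow}
With $\lambda,\eta,\eps$ chosen as above, the following hold.
\begin{enumerate}
\item The origin is the only equilibrium of $F_0$. It is exponentially stable, and its domain of attraction is dense.
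\item The set $K$ lies in the corridor. In the region $-2\eta<\theta<0$, $\abs a<4$, it coincides with $\set{\abs b\le\delta}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ball}
Let $X\subseteq\Real^3$ be closed. Suppose that each point of $K\cap X$ has a neighborhood in which $K$ is one side of a smooth surface through that point, with $F_0$ pointing strictly into $K$. Then there is a diffeomorphism $\Psi$ of $\Real^3$ such that $\C_0=\set{\abs\Psi\le1}$ contains $K$, satisfies $\C_0\cap X=K\cap X$, and has $F_0$ pointing strictly inward on its boundary.
\end{lemma}

\begin{proposition}\label{prop:model}
There is a diffeomorphism $\Psi$ of $\Real^3$ such that $h_0=1-\abs\Psi^2$ and $\C_0=\set{h_0\ge0}$ satisfy:
\begin{enumerate}
\item $h_0(0)>0$, and $\nabla h_0^\top F_0>0$ on $\partial\C_0$;
\item $\C_0$ lies in the corridor;
\item on $\set{\theta=-\eta,\ -2\le a\le3}$, the function $h_0$ has the sign of $\delta-\abs b$, and $\partial h_0/\partial b\ne0$ where $\abs b=\delta$.
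\end{enumerate}
\end{proposition}

\begin{proof}
Let $X$ be the union of the complement of the corridor and the set $\set{\theta=-\eta,\ -2\le a\le3,\ \abs b\ge\delta}$. By Lemma~\ref{lem:flow}, $K\cap X$ consists of the two segments of the latter set on which $\abs b=\delta$. There $\dot b=-\lambda b$, so Lemma~\ref{lem:ball} applies. It gives 1) and 2), because the origin belongs to $K$ and, being an equilibrium, does not belong to $\partial\C_0$.

In 3), points with $\abs b<\delta$ are interior to $Q\subseteq\C_0$, and points with $\abs b>\delta$ lie in $X\setminus K$. This gives the sign of $h_0$. At a point with $\abs b=\delta$, the restriction of $h_0$ to the corresponding face of $Q$ has a minimum. Its derivatives in $a$ and $\theta$ therefore vanish, and $\nabla h_0\ne0$ gives $\partial h_0/\partial b\ne0$.
\end{proof}

\subsection{Extension to general systems}

\begin{proposition}\label{prop:general}
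Let Assumption~\ref{as:main} hold with $n-m\ge2$, and let $U$ be a neighborhood of the origin. There is a safe set $\C=\set{h\ge0}\subseteq U$, with $h$ a polynomial, such that:
\begin{enumerate}[(a)]
\item $\C$ is diffeomorphic to a closed ball, and there is a CLF on a neighborhood of $\C$;
\item some smooth feedback gives $\dot h>0$ on $\partial\C$, makes the origin exponentially stable, and has no other equilibrium in $\C$;
\item from each point of $\C$, some trajectory stays in $\C$ and converges to the origin.
\end{enumerate}
Moreover, there is a smooth map $y=(p,z):\C\to\Real^3$ with $y(0)=0$ such that:
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item $y(\C)$ lies in the corridor;
\item every trajectory in $\C$ satisfies $\abs{\dot p-Sp-(z,0)}\le\eps^2$;
\item the set $\Sigma=\set{x\in\C:\theta=-\eta,\ -2\le a\le3}$ admits a homeomorphism $(a,w):\Sigma\to[-2,3]\times\mathbb B$, where $\mathbb B$ is the closed unit ball of $\Real^{n-2}$, and $\set{w=0}\subseteq\Int(\C)$.
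\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Linear systems.} Let $\dot x=Ax+Bu$ be controllable. We first obtain (a)--(f) with $h$ smooth and without the requirement $\C\subseteq U$. After linear changes of state and input and a linear feedback, the system consists of $m$ integrator chains of lengths $n_1\ge\dots\ge n_m$ \cite{brunovsky}. Since $\sum_i(n_i-1)\ge2$, either $n_1\ge3$ or $n_1=n_2=2$.

If $n_1\ge3$, define $y$ by \eqref{eq:coords} from the first three states of the first chain. If $n_1\ge4$, replace its other states by $\dot z-k_0(y)$ and the first $n_1-4$ time derivatives of this function. This change is triangular, hence a global diffeomorphism. Collect these new states and all other chains in a vector $\zeta$.

If $n_1=n_2=2$, let $p$ consist of the first states of the first two chains, and define $(z,\zeta_1)=\dot p-Sp$. The first two inputs assign $\dot z$ and $\dot\zeta_1$ freely. Collect $\zeta_1$ and all other chains in $\zeta$.

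In both cases $(y,\zeta)$ are global coordinates, $y$ is linear in $x$, and $p$ vanishes on the range of $B$. For every input, $\dot p-Sp-(z,0)$ equals $0$ in the first case and $(0,\zeta_1)$ in the second. There is a smooth feedback $k$ under which
\begin{equation}\label{eq:cascade}
\dot y=F_0(y)+L\zeta,\qquad\dot\zeta=H\zeta,
\end{equation}
where $L$ is constant and the spectrum of $H$ lies as far to the left as we wish. (For $n=3$, $\zeta$ is absent.)

By Proposition~\ref{prop:model} and compactness, there is $\mu>0$ with $\nabla h_0^\top F_0+\mu h_0>0$ on $\C_0$. Choose $H$ and an inner-product norm with $\frac{d}{dt}\norm\zeta^2\le-\mu\norm\zeta^2$. For small $\nu>0$, set
$$
h=h_0(y)-\norm\zeta^2/\nu^2.
$$
In the coordinates $(\Psi(y),\zeta/\nu)$, the set $\C$ is a round ball. On $\C$ we have $y\in\C_0$ and $\norm\zeta\le\nu$, and on $\partial\C$,
$$
\dot h\ge\nabla h_0^\top F_0+\mu h_0-\mathcal O(\nu)>0.
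$$
A controllable linear system has a quadratic CLF. Together with Lemma~\ref{lem:flow}, this proves (a), (b), and (d). For small $\nu$ we also get (e), with $\eps^2/2$ in place of $\eps^2$.

For (f), use orthonormal coordinates for $\zeta$ and put
$$
w=\Big(\frac b\delta,\ \frac{\sqrt{1-b^2/\delta^2}}{\nu\sqrt{h_0(y)}}\,\zeta\Big),
$$
with second component zero when $\abs b=\delta$. That component has norm at most $\sqrt{1-b^2/\delta^2}$, so $w$ is continuous. By Proposition~\ref{prop:model}, $(a,w)$ is a bijection of compact sets, and $h>0$ where $w=0$. We also record that
\begin{equation}\label{eq:regular}
\partial h/\partial(b,\zeta)\ne0\quad\text{on }\Sigma\cap\partial\C.
\end{equation}
This is clear if $\zeta\neq0$, and follows from Proposition~\ref{prop:model} if $\zeta=0$.

For (c), follow \eqref{eq:cascade} from $x\in\C$, and let $x^*$ be an $\omega$-limit point. The orbit of $x^*$ lies in $\Int(\C)\cap\set{\zeta=0}$. Let $x^{**}$ be its position at time one. By Lemma~\ref{lem:flow}, points of the domain of attraction accumulate at $x^{**}$. By linearity and controllability, any point near $x^*$ can be steered in unit time to any point near $x^{**}$ along a trajectory uniformly close to that orbit. So we apply $k$ until the state is near $x^*$, steer into the domain of attraction, and apply $k$ again. The resulting trajectory lies in $\Int(\C)$ for $t>0$.

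\emph{Step 2: Perturbations.} Fix a closed ball $\Omega$ centered at the origin with $\C\subseteq\Int(\Omega)$. Let $\tilde f$ and $\tilde h$ be smooth and sufficiently $C^1$-close on $\Omega$ to $Ax$ and $h$, with $\tilde f(0)=0$. We claim that (a)--(f) hold for $\dot x=\tilde f(x)+Bu$ and $\tilde\C=\{x\in\Omega:\tilde h\ge0\}$, with the same $k$ and $y$.

Since $0$ is a regular value of $h$, the set $\tilde\C$ is diffeomorphic to $\C$. The quadratic CLF remains a CLF on $\Int(\Omega)$ because $\abs{\tilde f(x)-Ax}/\abs x$ is small. Property (b) persists by compactness and because the closed-loop linearization at the origin is Hurwitz. Property (d) persists because the corridor is open. Property (e) persists because $\dot p=p(\tilde f(x))$ does not involve the input.

For (f), let $h^t=(1-t)h+t\tilde h$. Consider the pairs $(t,x)\in[0,1]\times\Omega$ with $h^t(x)\ge0$, $\theta=-\eta$, and $-2\le a\le3$. The map $(t,x)\mapsto(t,a)$ is a proper submersion on this set, and by \eqref{eq:regular} it is also a submersion on the part where $h^t=0$. By Ehresmann's fibration theorem it is a bundle over a rectangle, hence trivial. So the new section is diffeomorphic to $\Sigma$ by a map that preserves $a$ and matches $\{\tilde h=0\}$ with $\set{h=0}$.

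For (c), choose $\gamma>0$ such that $\set{\abs h\le\gamma}\subseteq\Int(\Omega)$ and $\dot h>0$ there under $k$. For small perturbations, $k$ drives every point of $\tilde\C$, within $\tilde\C$, into the compact set $\set{h\ge\gamma}$. Fix a small ellipsoid in $\Int(\C)$ that is invariant and attracted to the origin under $k$ for all small perturbations. By Step 1, each point of $\set{h\ge\gamma}$ has an input that takes the linear system into the interior of this ellipsoid in finite time, within $\Int(\C)$. The same input works for nearby initial states and small perturbations. Finitely many inputs suffice by compactness, and the claim follows.

\emph{Step 3: Nonlinear systems.} In \eqref{eq:normal}, replace $(x,u)$ by $(\rho x,\rho u)$. Time and $B$ are unchanged, and the drift becomes $f(\rho x)/\rho$, which tends to $Ax=\frac{\partial f}{\partial x}(0)x$ in $C^1(\Omega)$ as $\rho\to0$. For small $\rho$, the image of $\Omega$ in the original coordinates lies in $U$, and Step 2 applies.

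Finally, transport $h$ to the original coordinates, and extend it from the image of $\Omega$ to a smooth function that is negative outside $\C$. Take $R$ such that this image lies in $\set{\abs x\le R/2}$. Approximate $h$ in $C^1$ on $\set{\abs x\le2R}$ by a polynomial, and subtract $(\abs x/R)^{2l}$ with $l$ large. The result is negative outside the image of $\Omega$ and $C^1$-close to $h$ on it, so Step 2 applies to it as well.
\end{proof}

\subsection{Chaos in every safe closed loop}

The following estimate holds for all inputs. It uses only (d) and (e), so its smallness requirements on $\eta$ and $\eps$ can be imposed before $\C$ is constructed.

\begin{lemma}\label{lem:turn}
Let $\C$ be as in Proposition~\ref{prop:general}. Every trajectory $[0,\infty)\to\C$ that starts in $\Sigma$ with $a=a_0\in I_j$ first returns to $\Sigma$ at a time in $(6,7)$. Until then, $\abs a<20$ and $\dot\theta>1/2$. At the return, $\abs{a-\tau(a_0)}<1/2$.
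\end{lemma}

\begin{proof}
While $\abs a\le20$, we have $\abs b<12$ by (d). Then (e) gives $\dot\theta=1+\mathcal O(\eps)$ and, with $\theta$ as the independent variable,
\begin{equation}\label{eq:da}
\frac{da}{d\theta}=-1+\lambda b\cos\theta+\mathcal O(\eps).
\end{equation}
In particular, $a$ changes by $o(1)$ on $[-\eta,\eta]$. Since $c(\eta)\le\lambda\eta$, we have $s=a_0+o(1)$ at $\theta=\eta$.

Now let $\eta\le\theta\le2\pi-3\eta$. Let $\ell$ be the affine function that agrees with $\psi$ on $J_j$. Its slope is $\sigma-1>0$, so $\Delta:=1+(\sigma-1)c\ge1$ by \eqref{eq:c}. We can thus define $\hat s(\theta)$ by
\begin{equation}\label{eq:shat}
a+\theta=\hat s+c(\theta)\ell(\hat s),
\end{equation}
and $\hat s(\eta)=a_0+o(1)$. Unlike $s$, the quantity $\hat s$ depends only on $p$, so the input does not appear in its derivative.

As long as $s\in J_j$ and $\abs a\le20$, \eqref{eq:corridor} gives $\beta=\ell(s)+d$ with $\abs d<2\delta$. Comparing $a+\theta=s+c\beta$ with \eqref{eq:shat}, we find
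$$
\hat s-s=cd/\Delta,\qquad\beta-\ell(\hat s)=d/\Delta.
$$
By \eqref{eq:da}, $(a+\theta)'=c'\beta+\mathcal O(\eps)$. Differentiating \eqref{eq:shat} yields
$$
\Delta\,\hat s'=c'\,(\beta-\ell(\hat s))+\mathcal O(\eps),
$$
so $\abs{\hat s'}\le2\delta\abs{c'}+\mathcal O(\eps)$. It follows from \eqref{eq:c} that
$$
\abs{\hat s-a_0}\le3\delta,\qquad\abs{s-a_0}\le5\delta<1/\sigma.
$$
Hence $s$ is interior to $J_j$, and $\abs a\le\abs s+\abs\beta+2\pi<20$. Since $s$ and $a$ are continuous along the trajectory, neither of the two conditions can fail before $\theta=2\pi-3\eta$.

At that angle $\hat s\in J_j$, so \eqref{eq:shat} gives
$$
a=\tau(\hat s)+(c(2\pi)-1)\psi(\hat s)+o(1).
$$
On the remaining interval $[2\pi-3\eta,2\pi-\eta]$, $a$ changes by $o(1)$. With $\lambda$ so large that $11\abs{1-c(2\pi)}\le1/10$, the final value satisfies
$$
\abs{a-\tau(a_0)}\le3\sigma\delta+\tfrac1{10}+o(1)<\tfrac12.
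$$
As $\tau(a_0)\in[-1,2]$, the final point belongs to $\Sigma$. The elapsed time is $2\pi+\mathcal O(\eps)$.
\end{proof}

\begin{thm}\label{thm:chaos}
Let Assumption~\ref{as:main} hold with $n-m\ge2$. For every $N\ge2$ and every neighborhood $U$ of the origin, there is a safe set $\C\subseteq U$, defined by a polynomial strict CBF and satisfying (a)--(c) of Proposition~\ref{prop:general}, with the following property. There are disjoint compact sets $\Sigma_1,\dots,\Sigma_N\subseteq\C$ and a neighborhood $U_0$ of the origin such that:
\begin{enumerate}
\item For every safe closed loop $\phi$ and every sequence $(j_i)_{i\ge0}$ in $\set{1,\dots,N}$, some trajectory of $\phi$ avoids $U_0$ and visits $\Sigma_{j_0},\Sigma_{j_1},\dots$ at times $0=t_0<t_1<\cdots$ with $6<t_{i+1}-t_i<7$.
\item Every safe closed loop has $\operatorname{ent}(\phi)\ge\frac17\log N$.
\item For every $l\ge1$, every safe feedback has at least $N^l/l$ periodic orbits in $\C$ of period less than $7l$.
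\end{enumerate}
\end{thm}

\begin{proof}
Take $\C$ from Proposition~\ref{prop:general}. Let $\Sigma_j=\set{x\in\Sigma:a\in I_j}$ and $U_0=\set{x\in\Int(\C):\abs p<1/2}$. By Lemma~\ref{lem:turn}, a trajectory in $\C$ that starts in $\Sigma_j$ avoids $U_0$ until it returns to $\Sigma$. Moreover,
\begin{equation}\label{eq:cover}
\begin{aligned}
a_0=\min I_j&\ \Longrightarrow\ \text{it returns with }a<0,\\
a_0=\max I_j&\ \Longrightarrow\ \text{it returns with }a>1.
\end{aligned}
\end{equation}

To prove 1), start from the arc $\Gamma_0=\set{x\in\Sigma:w=0,\ 0\le a\le1}\subseteq\Int(\C)$. Suppose that on a compact subarc $\Gamma_i$ the time and place of the $i$th return to $\Sigma$ are defined and continuous, and that the $a$-coordinate $a_i$ of this return takes all values in $[0,1]$. This holds for $i=0$. Choose a compact subarc $\Gamma_{i+1}\subseteq\Gamma_i$ with $a_i(\Gamma_{i+1})=I_{j_i}$. By Lemma~\ref{lem:turn}, the next return is defined on $\Gamma_{i+1}$. It is continuous because $\phi$ is continuous and $\dot\theta>1/2$. By \eqref{eq:cover}, $a_{i+1}$ takes all values in $[0,1]$. Any point of $\bigcap_i\Gamma_i$ has the required trajectory.

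To prove 2), consider two trajectories obtained in this way that stay within distance $\rho$ of each other on $[0,7l]$, with $\rho$ small. Their lifted angles differ by $\mathcal O(\rho)$ on this interval. Since $\dot\theta>1/2$, their times $t_i$ differ by $\mathcal O(\rho)$ for $i<l$. Since $\dot p$ is bounded by (e), the values $a_i$ also differ by $\mathcal O(\rho)$. The constants do not depend on $l$. The intervals $I_j$ are disjoint, so for a fixed small $\rho$ the first $l$ symbols agree. Hence $\operatorname{sep}(7l,\rho)\ge N^l$ for all $l$.

To prove 3), note that a safe feedback has a continuous return map $\Pi:\bigcup_j\Sigma_j\to\Sigma$. Write $\Pi=(\Pi_a,\Pi_w)$ in the coordinates of (f). Fix a word $(j_i)_{i\in\mathbb Z/l}$. Define a continuous self-map of the compact convex set $\prod_i(I_{j_i}\times\mathbb B)$ by
\begin{align*}
a_i&\mapsto\operatorname{proj}_{I_{j_i}}\big(a_i+a_{i+1}-\Pi_a(a_i,w_i)\big),\\
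w_i&\mapsto\Pi_w(a_{i-1},w_{i-1}),
\end{align*}
where $\operatorname{proj}$ is the nearest-point projection. By Brouwer's theorem it has a fixed point. If $a_i=\min I_{j_i}$ there, then $a_{i+1}-\Pi_a(a_i,w_i)>0$ by \eqref{eq:cover}, and the map would increase $a_i$. The right endpoint is excluded in the same way. So the projections are inactive, and $\Pi(a_i,w_i)=(a_{i+1},w_{i+1})$ for all $i$. This gives a periodic orbit of period less than $7l$. It meets $\Sigma$ in at most $l$ points, and hence accounts for at most $l$ of the $N^l$ words.
\end{proof}

\begin{cor}\label{cor:none}
The safe set of Theorem~\ref{thm:chaos} admits no CLBF, and no CLF is strictly compatible with any CBF that defines it. There is also no CLF on $\Int(\C)$ with compact sublevel sets.
\end{cor}

\begin{proof}
Suppose that $V$ is such a function. Take an open ball $U_1$ around the origin with closure in $U_0\cap\Int(\C)$. A partition of unity, as in \cite{artstein,quartz}, gives a smooth feedback with $\dot V<0$ outside $U_1$ and, for a compatible pair, with $\dot h>0$ on $\partial\C$. In each of the three cases, every solution from $\Int(\C)$ remains in a compact subset of $\C$ on which $V$ is defined. We thus obtain a safe closed loop. A solution that avoided $U_1$ would have $\dot V$ bounded above by a negative constant, which is impossible. This contradicts part 1) of Theorem~\ref{thm:chaos}.
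\end{proof}

\begin{rem}
Mestres and Cort\'es \cite[Problem (P3)]{mestres-converse} asked whether a CLF and a CBF can be replaced by a compatible pair, and showed that strict compatibility cannot always be achieved. Corollary~\ref{cor:none} shows that it can fail for a linear system on a ball, even when (b) and (c) hold. In particular, for a compact safe set, a strictly safe feedback and a separate globally stabilizing feedback do not by themselves produce a strictly compatible pair. The summary of \cite[Theorem V.3(i)]{mestres-converse} in the introduction of that paper therefore needs further hypotheses.
\end{rem}

\begin{rem}
By Step 2 of Proposition~\ref{prop:general}, the phenomenon survives $C^1$-small smooth perturbations of $h$ and of $f$ that keep $f(0)=0$. We do not claim that the chaotic trajectories attract an open set. Indeed, the domain of attraction of the origin under $k_0$ is dense. Theorem~\ref{thm:chaos} also does not restrict controllers whose trajectories depend discontinuously on the initial state, as (c) illustrates.
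\end{rem}

\subsection{Sharpness of the threshold}

The construction needs two states on which the input does not act directly, so that the angle $\theta$ advances whatever the controller does. With only one such state, an oscillation has turning points, and the controller can stop there.

\begin{thm}\label{thm:tame}
Let Assumption~\ref{as:main} hold with $n-m\le1$. There is a neighborhood $U$ of the origin, equal to $\Real^n$ if $g$ is constant, with the following property. Every safe set $\C\subseteq U$ with a strict CBF $h$ admits a smooth feedback under which $\dot h>0$ on $\partial\C$, the origin is exponentially stable, and every solution in $\C$ approaches the set of equilibria. This feedback has no periodic orbit in $\C$ and has zero entropy.
\end{thm}

\begin{proof}
Let $U$ be the domain of the coordinates in \eqref{eq:normal}. After absorbing part of the drift into the input, the system is
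$$
\dot x_1=f_1(x),\qquad\dot x_2=u,\qquad(x_1,x_2)\in\Real\times\Real^m.
$$
If $n=m$, omit $x_1$ and set $f_1=0$ and $k_2=0$ below.

By a partition of unity, there is a smooth feedback $k_1$ that gives $\dot h>0$ on $\partial\C$ and equals a linear stabilizer near the origin. Let $V$ be a corresponding local quadratic Lyapunov function. For small $\gamma>0$, the sets $\set{0\le h\le2\gamma}$ and $\set{V\le2\gamma}$ are disjoint subsets of $\C$. Under $k_1$, we have $\dot h>0$ on the first and $\dot V<0$ on the second, except at the origin. Let
$$
G=\set{0\le h\le2\gamma}\cup\set{\gamma/2\le V\le2\gamma},
$$
and let $\Phi$ equal $h$ near the first part and $-V$ near the second. Then
$$
\omega:=\Phi_{x_1}f_1+\Phi_{x_2}k_1>0\quad\text{on }G.
$$
By compactness, there is $\alpha>0$ with $\Phi_{x_2}\ne0$ on $G\cap\set{\abs{f_1}\le\alpha}$. Hence there is a smooth map $k_2$ with $\Phi_{x_1}+\Phi_{x_2}k_2=0$ on that set.

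Let $\mathcal E=\set{x\in\C:f_1=0,\ h\ge\gamma,\ V\ge\gamma}$. Choose a smooth $\chi:\C\to[0,1]$ that vanishes exactly on $\mathcal E$ and equals one wherever $\abs{f_1}\ge\alpha$ or $V\le\gamma/2$. Define
$$
u=\chi k_1+(1-\chi)f_1k_2.
$$
Every point of $\mathcal E$ is an equilibrium, $u=k_1$ near the origin, and $\dot\Phi=\chi\omega$ on $G$. In particular, $\dot h>0$ on $\partial\C$, and $\set{h\ge\gamma}$ is forward invariant.

A solution that enters $\set{V<\gamma}$ converges to the origin. A solution that stays in $\set{h<\gamma}$ approaches $\mathcal E$, by LaSalle's principle applied to $h$. Any other solution eventually stays in $\set{h\ge\gamma,\ V\ge\gamma}$, where all zeros of $f_1$ are equilibria. Then $f_1$ cannot change sign, $x_1$ is monotone, and LaSalle's principle again gives convergence to $\mathcal E$.

Thus every recurrent point is an equilibrium. By Poincar\'e recurrence, every invariant probability measure of the time-one map is carried by fixed points and has zero entropy. The topological entropy is the supremum of these entropies by the variational principle \cite[Theorem 8.6]{walters}, so it is zero.
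\end{proof}

\begin{rem}
For planar systems, \cite[Proposition 4.5]{mestres-filters} excludes limit cycles for suitably tuned safety filters. Theorem~\ref{thm:tame} allows any dimension, at the price of a set of equilibria that may be a continuum.
\end{rem}

The first example lists familiar systems on each side of the threshold.

\begin{example}
For the double integrator, $n-m=1$, so no safe set with a strict CBF forces an oscillation. For the triple integrator and for the planar point mass $\ddot q=u\in\Real^2$, we have $n-m=2$, and Theorem~\ref{thm:chaos} applies. More generally, consider a mechanical system driven by independent forces whose directions depend only on the configuration. Its input vector fields commute, and $n-m$ is at least the number of degrees of freedom. If this number is at least two, Theorem~\ref{thm:chaos} applies near any equilibrium with a controllable linearization.
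\end{example}

The second example concerns the shape of the safe set.

\begin{example}
For a linear system, the set in Theorem~\ref{thm:chaos} cannot be convex. Indeed, let $\C$ be convex with a strict CBF, and let $W$ be the square of its Minkowski gauge. Scaling a boundary state together with its input shows that $W$ is a CLBF, which is a classical argument \cite{blanchini}. For nonlinear systems, convexity gives no such protection. In Proposition~\ref{prop:model}, we may arrange $\Psi(0)=0$ by composing with a diffeomorphism supported in the unit ball. In the coordinates $x=\Psi(y)$, system \eqref{eq:model} is a globally feedback linearizable single-input system on $\Real^3$, and conclusions 1)--3) of Theorem~\ref{thm:chaos} hold for $h(x)=1-\abs x^2$.
\end{example}

\section{Conclusion}

We studied the dynamics that a safe set can impose on all controllers with continuous dependence on the initial state. For smooth systems with independent unconstrained inputs, an involutive input distribution, and a controllable linearization, arbitrarily small safe sets with a strict CBF can force positive entropy exactly when $n-m\ge2$. In that case, the absence of a CLBF need not be witnessed by an undesired equilibrium or by a state that cannot be recovered safely. It remains open to determine the threshold for non-involutive inputs, and to compute the least entropy of a safe feedback from $f$, $g$, and $h$.

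\appendices

\section{Proof of Lemma \ref{lem:flow}}

\begin{proof}
Take $\lambda$ so large that $23e^{-6\lambda}\le\delta/2$, and take $\eta<0.1$. A \emph{crossing} is a passage of an orbit through $\theta=0$.

\emph{Global bounds.} Let $M=1+\max\abs{\kappa_\eta\psi}/\lambda$, which does not depend on $\eps$. By the equation for $b$, the slab $Z=\set{\abs b\le M}$ is forward invariant, is entered by every orbit, and contains $K$. On $Z\cap\set{r\ge1/2}$ we have $\dot\theta=1+\mathcal O(\eps)$. So no equilibrium lies in the support of the kick. Elsewhere $F_0$ is linear and Hurwitz. Hence the origin is the only equilibrium, and it is exponentially stable.

Where the kick vanishes, $r+\abs z/\lambda=1+\eps(a+\abs b)$ is nonincreasing. The kick vanishes for $a<0.1$, so
\begin{equation}\label{eq:escape}
a+\abs b<0.1\ \Longrightarrow\ \text{the orbit converges to }0.
\end{equation}
For the same reason, if $\eps$ is small, an orbit in $Z$ that reaches $r\le1/2$ converges to the origin and has $a<-20$ from then on.

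While an orbit stays in $Z\cap\set{r>1/2}$, each kick changes $b$ by at most $22$ and is followed by at least six time units of free decay. The values $b$ and $b_+$ at successive crossings therefore satisfy
\begin{equation}\label{eq:bplus}
\abs{b_+}\le e^{-6\lambda}(\abs b+22).
\end{equation}
Thus the bound $\abs b\le\delta$ passes from one crossing to the next, and $\abs b<\delta$ holds after a number of crossings that depends only on $M$.

\emph{One turn.} For $\eps=0$, system \eqref{eq:polar} becomes
\begin{equation}\label{eq:limit}
\frac{da}{d\theta}=-1+\lambda b\cos\theta,\qquad\frac{db}{d\theta}=-\lambda b+\kappa_\eta(\theta)\psi(a).
\end{equation}
Start at $\theta=0$ from $(a_0,b_0)$ with $\abs{b_0}\le\delta$. Then $\abs b\le11+\delta$ on $[0,2\pi]$, and $a=a_0+o(1)$ on $[0,\eta]$. On $[\eta,2\pi]$, the quantities $s$ and $\beta$ are constant, with
\begin{equation}\label{eq:kick}
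s=a_0+o(1),\qquad\beta=b_0+\psi(a_0)+o(1).
\end{equation}
These estimates are uniform in $a_0\in\Real$, because $\psi$ is bounded and Lipschitz. They also hold in $C^1$ on compact sets of initial data, because the substitution $\theta=\eta t$ turns \eqref{eq:limit} on $[0,\eta]$ into a system that is smooth in $\eta$ at $\eta=0$.

For $\eps>0$, call an orbit arc \emph{regular} if it starts at a crossing with $\abs b\le\delta$, makes at most one turn, and ends in $\set{\abs a\le20}$. Such an arc lies in $Z\cap\set{r>1/2}$ and lasts less than seven time units. By \eqref{eq:polar}, $a$ is bounded on it independently of $\eps$. Regular arcs are therefore uniformly close to solutions of \eqref{eq:limit} for small $\eps$. Along each of them,
\begin{equation}\label{eq:arcs}
\begin{aligned}
&\abs b<12&&\text{for }0\le\theta\le2\pi,\\
&\abs{a-a_0}<0.1&&\text{for }0\le\theta\le\eta,\\
&\abs{\beta-\psi(s)}<2\delta&&\text{for }\eta\le\theta\le2\pi,\\
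&\abs b\le12e^{-6\lambda}<\delta&&\text{for }2\pi-2\eta\le\theta\le2\pi.
\end{aligned}
\end{equation}

The time-$2\pi$ map of \eqref{eq:limit} has value $(s-2\pi+c(2\pi)\beta,\ e^{-2\pi\lambda}\beta)$. Use \eqref{eq:kick}, \eqref{eq:c}, and smooth dependence on $\eps$. With the parameters chosen in the stated order, the return map $P$ of $F_0$ to $\theta=0$ differs from
\begin{equation}\label{eq:P0}
(a,b)\mapsto(\tau(a)+b,\ 0)
\end{equation}
by at most $0.1$ on $[0,5]\times[-\delta,\delta]$, in each component and each first partial derivative.

\emph{The shape of $K$.} Let $y\in K$ have $\abs a\le20$. If $y\in\A$, its whole past lies in $Z\cap\set{r>1/2}$ and contains infinitely many crossings. By \eqref{eq:bplus}, $y$ is the endpoint of a regular arc. If $y$ lies on an orbit from $Q$ that has reached a crossing, the same conclusion holds. Otherwise that orbit has not yet been kicked, so $-2\eta\le\theta\le0$ and $\abs b\le\delta$. Part 2) now follows from \eqref{eq:arcs} and $Q\subseteq K$.

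\emph{Density of the domain of attraction.} Let $\mathcal R=[0,1]\times[-\delta,\delta]$, viewed as a subset of $\set{\theta=0}$. Consider an orbit that does not converge to the origin. It eventually stays in $Z\cap\set{r>1/2}$, with $\abs b<\delta$ at all crossings. It is kicked at arbitrarily late times, since otherwise it would follow the linear flow. By the second line of \eqref{eq:arcs}, it has a crossing in the interior of $\mathcal R$.

Once such an orbit crosses in $\mathcal R$, all its later crossings lie in $\mathcal R$. Indeed, by \eqref{eq:bplus} and \eqref{eq:P0}, the next crossing has $\abs b\le\delta$ and $a<5$. If $a<0$, the orbit converges by \eqref{eq:escape}. If $1<a<5$, then $\tau(a)=a-2\pi<-1$, the crossing after that has $a<0$, and the orbit again converges.

Suppose that the set of nonconvergent points has nonempty interior. This interior is invariant, so it contains a horizontal segment of $\mathcal R$. All iterates of the segment under $P$ lie in $\mathcal R$. On $\mathcal R\cap P^{-1}(\mathcal R)$, \eqref{eq:P0} gives $\tau(a)\in(-2,3)$, and hence $\abs{\tau'(a)}=\sigma\ge40$. There $DP$ preserves the cone of vectors with slope at most one in absolute value, and it at least doubles the size of their first component. The iterates of the segment are thus graphs over intervals whose lengths tend to infinity. This is impossible in $\mathcal R$, which proves part 1).
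\end{proof}

\section{Proof of Lemma \ref{lem:ball}}

\begin{proof}
We slide $\partial E$ along the orbits, a device familiar from the construction of isolating blocks \cite{conley} and related to the hitting times of \cite{quartz}. Each orbit outside $\A$ crosses $\partial E$ exactly once, and transversally. Hence $(q,t)\mapsto\phi_0(t,q)$ is a diffeomorphism from $\partial E\times\Real$ onto $\Real^3\setminus\A$. The immediate past of a point of $K\cap X$ lies outside $K$, so $X\cap\A=\emptyset$.

For $q\in\partial E$, let $T_K(q)\in(-\infty,\infty]$ be the time at which the orbit of $q$ enters $K$. By forward invariance, $\phi_0(t,q)\in K$ exactly when $t\ge T_K(q)$. Call a real number $t$ \emph{admissible for $q$} if $t\le T_K(q)$ and $\phi_0(t',q)\notin X$ for $t\le t'<T_K(q)$. For each $q$, the admissible numbers form an interval. We claim that they admit a smooth selection near each $q$.

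Suppose first that the orbit of $q$ meets $K\cap X$. It enters $K$ at that point, transversally through a smooth surface, and so do nearby orbits. By the implicit function theorem, $T_K$ is smooth near $q$, and it is admissible.

Suppose next that it does not. Then there is $t<T_K(q)$ such that the forward orbit of $\phi_0(t,q)$ misses $X$. If $T_K(q)$ is finite, this holds because $X$ is closed. If it is infinite, it holds because the orbit approaches $\A$. For this fixed $t$, the condition $\phi_0(t,q)\notin K$ is open in $q$. So is the condition that the forward orbit misses $X$, since $\A$ attracts uniformly and has positive distance from $X$. Thus the constant $t$ is admissible near $q$, which proves the claim.

A partition of unity now gives a smooth admissible function $T:\partial E\to\Real$. Set
$$
\C_0=\A\cup\set{\phi_0(t,q):q\in\partial E,\ t\ge T(q)}.
$$
By admissibility, $K\subseteq\C_0$ and $\C_0\cap X=K\cap X$. The boundary of $\C_0$ is the graph $t=T(q)$, on which $F_0=\partial/\partial t$ points strictly inward.

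Finally, choose a smooth compactly supported $\chi:\Real\to\Real$ with $\chi(0)=1$ and $\max\abs{\chi'}\max\abs T<1$. The map $(q,t)\mapsto(q,t+T(q)\chi(t))$ is a diffeomorphism of $\partial E\times\Real$ that equals the identity for large $\abs t$. It extends by the identity on $\A$ to a diffeomorphism of $\Real^3$ that takes $E$ onto $\C_0$. Its inverse, followed by a linear map taking $E$ onto the unit ball, is the required $\Psi$.
\end{proof}

\end{document}
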